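# Return Distributions on Beliefs: Sharp Limits for Distributional Bellman Operators under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Summary

Preuett, Zhang and Ahmad (2026) define a distributional Bellman operator on the beliefs of a POMDP and prove that it contracts. Its fixed point is in general not the distribution of the return that the agent collects. We determine how large the error can be, and how much of it any other backup on beliefs can remove.

## Contributions

1. The worst-case Wasserstein error of the operator can be halved, and asymptotically no further. This holds for general POMDPs and for POMDPs whose rewards can be estimated from observations.

   **Context:** It is known that beliefs alone are insufficient for risk-sensitive control (Bäuerle and Rieder, 2017). We give minimax errors with exact constants, against backups of any depth that is small relative to the horizon.

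2. The operator can report risk that does not exist. The sharp bound on the invented expected shortfall is $1/8$ of the return range.

   **Context:** The proof extends a martingale inequality of Dubins and Pitman (1980) and Hill and Kertz (1983) from the largest value of a path to its $k$ largest values.

## Abstract

We study how accurately the return distribution of a POMDP can be computed from its belief process. For rewards in $[0,1]$, normalized returns and $1\le p\le2$, the partially observable distributional Bellman operator has worst-case $p$-Wasserstein error $1/2$. The best possible error tends to $1/4$ as the horizon grows. When the reward has an unbiased estimate of range $\kappa$ from the next observation, the operator's error is asymptotically $c_p\kappa\sqrt{(1-\gamma)/(1+\gamma)}$, where $c_p$ is the $L^p$ norm of a standard Gaussian. A surrogate-reward operator attains half of this, which we prove optimal. We also give sharp bounds on how much the original operator can overstate shortfall and tail risk.

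## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) can be rewritten as a fully observable process on beliefs without changing expected returns (Åström, 1965). Preuett et al. (2026) use this reduction to carry distributional reinforcement learning (Bellemare et al., 2023) over to POMDPs. They introduce two objects: a Bellman operator with one distribution per belief, and $\psi$-vectors with one distribution per hidden state. They treat the second as a representation of the fixed point of the first.

These objects describe different random variables. A $\psi$-vector records the rewards that are paid. The operator records the rewards that the agent expects as it goes. The means agree, so a comparison of value functions cannot detect the difference, but a risk measure can.

Hidden rewards are known to need special care. Hou et al. (2016) distinguish observed from unobserved costs, and Bäuerle and Rieder (2017) track the joint law of the state and the accumulated cost. Sums of belief-averaged costs are also used directly as risk objectives (Pariente and Indelman, 2026). To our knowledge, sharp bounds on the gap between the two returns have not been given. We prove three kinds of result.

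- **Lower bounds for all backups on beliefs.** We construct pairs of POMDPs that such backups cannot tell apart, even by simulating the true rewards for $o(1/(1-\gamma))$ steps.
- **Methods that attain these bounds.** In both classes that we study, the optimal error is asymptotically half that of the existing operator.
- **Sharp bounds on invented risk.** Jensen's inequality suggests that averaging rewards over beliefs can only hide risk. This is false, and we determine by how much it can fail.

Our examples for policy evaluation have one action. They therefore have a unique optimal policy and apply to the optimality operator as well.

## 2 Setting

Let $\langle\mathcal S,\mathcal A,\mathcal O,T,\Omega,b_0,\mathcal R,\gamma\rangle$ be a finite POMDP with $\mathcal R(s,a)\in[0,1]$ and $0<\gamma<1$. The agent sees only the observations. Policies are deterministic, and are functions of the belief whenever we discuss an operator.

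Let $\mathcal F_t$ be generated by $O_1,\dots,O_t$, and let $\mathcal H_t$ also include the states $S_0,\dots,S_t$. Put

$$
w_t=(1-\gamma)\gamma^t,\qquad \omega=\Big(\sum_{t\ge0}w_t^2\Big)^{1/2}=\sqrt{\frac{1-\gamma}{1+\gamma}}.
$$

With $R_t=\mathcal R(S_t,A_t)$ and $\hat R_t=\mathbb E[R_t\mid\mathcal F_t]$, the *true return* and the *belief return* are

$$
G=\sum_{t\ge0}w_tR_t,\qquad \hat G=\sum_{t\ge0}w_t\hat R_t .
$$

Both lie in $[0,1]$, and their means agree. We write $W_p$ for the $p$-Wasserstein distance between laws, or between the laws of random variables. The *error* of an estimate is its $W_p$ distance from the law of $G$.

### 2.1 Distributional Backups on Beliefs

Let $\mathcal R(b,a)=\sum_sb(s)\mathcal R(s,a)$, and let $B'$ be the random successor of belief $b$. After normalization, the operator in the proof of Theorem 1 of Preuett et al. (2026) is

$$
\widetilde{\mathcal T}^\pi_{PO}Z(b)\overset D=(1-\gamma)\mathcal R(b,\pi(b))+\gamma Z(B').
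$$

Unrolling it shows that its fixed point at $b_0$ is the law of $\hat G$. The mixture $\sum_sb_0(s)\psi^s$ of the same plan's $\psi$-vector is the law of $G$.

A second version samples the reward from the belief, independently of $B'$ (Preuett et al., 2025). Sampling adds uncorrelated noise of variance at most $1/4$ per step. The two fixed points are thus within $\omega/2$ in $W_2$, and the results of Section 3 on worst-case error and invented risk apply to both as $\gamma\to1$.

**Definition 1.** The *depth-$L$ data* of a POMDP consist of:

- every component of the POMDP except $T$;
- the beliefs reachable from $b_0$, and the belief update on them;
- for each such belief and each sequence of $L$ actions, the joint law of the next $L$ true rewards and $L$ observations.

A *depth-$L$ method* is any map from these data and the policy to a law on $\mathbb R$.

Both versions of $\widetilde{\mathcal T}^\pi_{PO}$, with or without projections, give depth-1 methods. Their $L$-step analogues give depth-$L$ methods. The $\psi$-vector backup lies outside this class because it reads $T$.

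### 2.2 Sums of Conditional Expectations

We write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. For $q\in(0,1)$, the *upper tail integral* of $X$ is

$$
\int_{1-q}^1F_X^{-1}(u)\,du=\max\{\mathbb E[\zeta X]:0\le\zeta\le1,\ \mathbb E\zeta=q\}.
$$

For variables with equal means, $X\le_{cx}Y$ holds exactly when all upper tail integrals are ordered (Shaked and Shanthikumar, 2007). We use the lower-tail convention $\mathrm{CVaR}_\alpha(X)=\alpha^{-1}\int_0^\alpha F_X^{-1}(u)\,du$.

The classical comparison of $\hat G$ with $G$ is the convexity lemma of Burkholder et al. (1972); see also Garsia (1973). It uses only that rewards are nonnegative, and gives $\|\hat G\|_p\le p\|G\|_p$. When $G$ is constant, the same approach dominates $\hat G$ by an exponential law. Our bounds also use the upper bound on rewards.

## 3 Limits of Distributional Evaluation on Beliefs

We begin by showing that the two returns need have nothing in common beyond their mean.

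**Proposition 1.** *Let $\mu,\nu$ be finitely supported laws on $[3/8,5/8]$ with equal means. Some one-action POMDP with $\gamma=1/2$ has $G\sim\mu$ and $\hat G\sim\nu$.*

*The proof is in Appendix A.1.*

### 3.1 The Worst-Case Error

**Theorem 1.** *Let $1\le p\le2$.*

*(a) For every $\gamma$, the maximum of $W_p(\hat G,G)$ over all POMDPs and policies is $1/2$.*

*(b) If $m=\mathbb EG$, the law $(1-m)\delta_{m/2}+m\delta_{(1+m)/2}$ has error at most $\frac12\sqrt{m(1-m)}\le\frac14$.*

*(c) If $L(1-\gamma)\to0$, every depth-$L$ method has worst-case error at least $1/4-o(1)$.*

*The proof is in Appendix A.2.*

In the worst case, then, a method can do no better than to compute the scalar value and discard everything else. The condition on $L$ is close to necessary, since the first $L$ rewards determine $G$ to within $\gamma^L$.

### 3.2 Invented Risk

If $\hat G\le_{cx}G$ always held, a planner could at least reject any plan whose belief return looked too risky. The next theorem measures the failure of this rule.

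**Theorem 2.** *Consider any POMDP and policy.*

*(a) For $c\in(0,1)$ and $d=\min\{c,1-c\}$,*

$$
\mathbb E(c-\hat G)_+\le\mathbb E(c-G)_++d(1-d)^{1/d}\le\mathbb E(c-G)_++\frac18 .
$$

*(b) If $G=m\in(0,1)$ almost surely, then*

$$
\hat G\le_{cx}\mathrm{Beta}\Big(1,\frac{1-m}{m}\Big)\quad\text{and}\quad\hat G\le_{cx}\mathrm{Beta}\Big(\frac{m}{1-m},1\Big).
$$

*(c) Over all POMDPs and discount factors, the term $d(1-d)^{1/d}$ is optimal whenever $1/d$ is an integer. The first law in (b) is the least upper bound in convex order whenever $1/m$ is an integer, and the second whenever $1/(1-m)$ is. A four-state POMDP attains $1/8$ exactly.*

*The proof is in Appendix A.3.*

For example, the least upper bound on the belief return of a riskless plan of value $1/2$ is the uniform law on $[0,1]$. The extremal POMDPs pay a fixed discounted amount at an unknown date. An agent that keeps expecting the payment counts it several times.

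**Corollary 1.** *Let $\Phi(\alpha)$ be the supremum of $\mathrm{CVaR}_\alpha(G)-\mathrm{CVaR}_\alpha(\hat G)$ over all POMDPs, discount factors and policies. Put $h_q(c)=(1-c)(1-q^{c/(1-c)})$. Then*

$$
\sup_{K\in\{2,3,\dots\}}h_\alpha(1/K)\le\Phi(\alpha)\le\sup_{0<c<1}h_\alpha(c).
$$

*Moreover, $\Phi(\alpha)=(1-\alpha)/2$ for $1/3\le\alpha\le2/3$, and*

$$
1-\Phi(\alpha)\sim\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}\qquad\text{as }\alpha\to0 .
$$

*The proof is in Appendix A.4.*

At $\alpha=0.05$, these bounds place $\Phi(\alpha)$ between $0.51$ and $0.53$. The operator can thus understate the CVaR of a riskless plan by more than half the return range.

## 4 An Optimal Backup for Estimable Rewards

Theorem 1 permits a sensor that says nothing about the reward. We now assume that it says something.

**Definition 2.** For $\kappa\ge1$, a POMDP is *$\kappa$-estimable* if it comes with a function $g:\mathcal A\times\mathcal O\to\mathbb R$ such that, for all $s$ and $a$,

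$$
\mathbb E[g(a,O_{t+1})\mid S_t=s,A_t=a]=\mathcal R(s,a),\qquad \max_og(a,o)-\min_og(a,o)\le\kappa .
$$

Methods for this class are also given $g$. Such estimates are standard in partial monitoring (Cesa-Bianchi et al., 2006) and in learning from perturbed rewards (Wang et al., 2020).

### 4.1 The Surrogate Backup

Let $O'$ be the observation that produces $B'$, and define

$$
\widetilde{\mathcal T}^\pi_gZ(b)\overset D=(1-\gamma)g(\pi(b),O')+\gamma Z(B').
$$

Coupling two inputs through the same $O'$ shows that this operator is also a $\gamma$-contraction in the supremum $p$-Wasserstein metric. Its fixed point at $b_0$ is the law of $G^g=\sum_tw_tg(A_t,O_{t+1})$, which has the correct mean. It is a depth-1 method.

**Theorem 3.** *Fix $p\in[1,\infty)$, and let $c_p$ be the $L^p$ norm of a standard Gaussian. Let $\gamma,\kappa,L$ vary so that $(\kappa^2+L)(1-\gamma)\to0$. Over all $\kappa$-estimable POMDPs and all policies:*

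*(a) $\sup W_p(\hat G,G)=(1+o(1))\,c_p\kappa\omega$.*

*(b) $\sup W_p(G^g,G)=(\frac12+o(1))\,c_p\kappa\omega$.*

*(c) Every depth-$L$ method has worst-case error at least $(\frac12-o(1))\,c_p\kappa\omega$.*

*For $p=2$, the upper bounds $\kappa\omega$ and $\kappa\omega/2$ hold for all $\gamma$ and $\kappa$.*

*The proof is in Appendix A.5.*

The upper bounds hold because $G$ and $\hat G$ each differ from $G^g$ by a martingale. The two martingales belong to different filtrations, and the lower bound shows that their errors can add in full. We construct a hidden random walk that biases the sensor while the observations remain exactly independent fair coin flips. The construction is in the spirit of the output theorem of Burke (1956).

**Corollary 2.** *In the regime of Theorem 3, let $u$ be a 1-Lipschitz utility. A history-dependent policy that maximizes $\mathbb Eu(G^g)$ is within $(\sqrt{2/\pi}+o(1))\kappa\omega$ of optimal for $\mathbb Eu(G)$. No deterministic planner that sees only $u$, $g$ and the depth-$L$ data has a smaller worst-case constant.*

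*The proof is in Appendix A.6.*

## 5 Observable Sensors and a Worked Example

A POMDP is *$\sigma$-observable* if $\|\Omega_a^\top v\|_1\ge\sigma\|v\|_1$ for every action $a$ and every $v\in\mathbb R^{\mathcal S}$ with zero sum. Here $\Omega_a$ is the state-by-observation sensor matrix. Golowich et al. (2023) prove filter stability bounds for this class that depend on the number of states. The gap between the two returns has a bound that does not.

**Proposition 2.** *Every $\sigma$-observable POMDP and policy satisfy $W_2(\hat G,G)\le(1+1/\sigma)\omega$. For every $\sigma\le1/2$ and every $\gamma$, some two-state $\sigma$-observable POMDP has*

$$
W_2(\hat G,G)\ge\frac1{13}\min\Big\{1,\frac{\sqrt{1-\gamma}}\sigma\Big\}.
$$

*The proof is in Appendix A.7.*

The calculation covers the Two-State Noisy-Sensor domain of Preuett et al. (2026), started at the uniform belief under the policy that always plays *Stay*. The normalized true return has standard deviation about $0.104$. The belief return has standard deviation at most $0.035$, so it misses at least eight ninths of the variance.

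## 6 Conclusion

In both classes studied here, the partially observable distributional Bellman operator can be improved by a factor of two in the worst case, and asymptotically by no more. Further accuracy requires either the hidden transitions, which $\psi$-vectors use, or backups whose depth is at least comparable to the horizon. The operator's error can go in either direction, and we have determined the largest shortfall that it can invent.

The examples that give exact constants in Theorems 1(c) and 3 have state spaces that grow with the horizon. We have not determined these constants for a fixed number of states. We also do not know the optimal term in Theorem 2(a) when $1/d$ is not an integer.

## A Proofs

### A.1 Proof of Proposition 1

Draw $X\sim\mu$ and $Y\sim\nu$ independently and store them in the hidden state. Pay $R_0=\frac12+2(X-Y)$. Reveal $Y$ at time 1, and pay $R_t=2Y-\frac12$ for all $t\ge1$. All rewards lie in $[0,1]$, and $\hat R_0=\frac12$. Hence $G=(R_0+R_1)/2=X$ and $\hat G=(\frac12+R_1)/2=Y$. ∎

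### A.2 Proof of Theorem 1

Both minimax lower bounds use two models with the same data. A method returns the same law on both. By the triangle inequality, its error on one of them is at least half the distance between their true laws.

A *balanced chain* consists of a finite set $\mathcal U$, a reward $r:\mathcal U\to[0,1]$, and a Markov kernel $u\mapsto(o,u')$ that sends the uniform law on $\mathcal U$ to the uniform law on $\mathcal O\times\mathcal U$. It becomes a one-action POMDP when we store the last observation in the state and start from the uniform law.

By induction, $(O_1,\dots,O_t,U_t)$ is uniform. The observations are therefore independent, and the belief about $U_t$ is always uniform. To *refresh* a step is to replace its output $u'$ by an independent uniform element. A refreshed step is still balanced.

**Lemma 1.** *For any balanced chain and integers $M\ge L$, there are one-action POMDPs $\mathcal P_1,\mathcal P_2$ that run the chain with refreshes at independently chosen times and have the same depth-$L$ data. In $\mathcal P_1$, with probability $1-L/M$, no step is refreshed. In $\mathcal P_2$, every $M$-th step is refreshed, with a random phase.*

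*Proof.* Add a hidden clock, initially uniform on $\{1,\dots,M\}$, and refresh exactly the steps at which it reads 1. In $\mathcal P_1$ the clock moves by the cycle $(1\,2\cdots L)$, and its other values are fixed. In $\mathcal P_2$ it moves by the cycle $(1\,2\cdots M)$. Only $T$ differs between the models.

Given the initial clock, every step is balanced. In both models, the belief is therefore uniform over the clock and $\mathcal U$, with the stored observation known after the first step. So the reachable beliefs and their updates agree.

Now consider $L$ consecutive steps. In either model, at most one is refreshed. For each of the $L$ positions, exactly one of the $M$ starting clock values causes a refresh there. The refresh patterns have the same law, and hence so do the rewards and observations. ∎

**Part (b).** The cases $m\in\{0,1\}$ are trivial. Otherwise, let $Q$ be the quantile function of any law on $[0,1]$ with mean $m$, and let $B(u)=\mathbf 1\{u>1-m\}$. The proposed law has quantile function $(m+B)/2$, so the squared $W_2$ distance is

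$$
\int_0^1\Big(Q-\frac{m+B}2\Big)^2=\frac{m(1-m)}4-\int_0^1Q(B-Q).
$$

Since $\int(B-Q)=0$, the last integral equals $\int(Q-Q(1-m))(B-Q)$. Both factors are nonpositive to the left of $1-m$ and nonnegative to its right. The integral is thus nonnegative, and $W_p\le W_2$ gives (b).

**Part (a).** The argument for (b) applies to both $G$ and $\hat G$, so $W_p(\hat G,G)\le1/2$. For equality, take a hidden fair bit that never changes, pay its value at each step, and use one observation. Then $\hat G=1/2$ and $G\in\{0,1\}$.

**Part (c).** This frozen bit is a balanced chain. Apply Lemma 1, and let $G_i$ be the true return of $\mathcal P_i$. Then $\mathbb E|G_1-\frac12|\ge\frac12(1-L/M)$.

Given the clock, $G_2$ is a weighted average of independent fair bits, each of weight at most $M(1-\gamma)$. Thus $\mathbb E(G_2-\frac12)^2\le M(1-\gamma)/4$, and

$$
W_p(G_1,G_2)\ge W_1(G_1,G_2)\ge\tfrac12\Big(1-L/M-\sqrt{M(1-\gamma)}\Big).
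$$

Choose $M$ with $L/M\to0$ and $M(1-\gamma)\to0$. ∎

### A.3 Proof of Theorem 2

The main step is a martingale inequality. Its case $j=n-1$ is equivalent to the bound on the expected maximum due to Dubins and Pitman (1980) and Hill and Kertz (1983).

**Lemma 2.** *Let $X_1,\dots,X_n$ be a martingale in $[0,1]$ with mean $q$, and let $1\le j<n$. The average of its $j$ smallest values has expectation at least $q^{n/j}$.*

*Proof.* Replacing $X_t$ by $\varepsilon+(1-\varepsilon)X_t$ and then letting $\varepsilon\to0$, we may assume that the values are bounded away from zero.

Put $k=n-j$, and start with the pool $X_1,\dots,X_k$. At each time $t>k$, add $X_t$ to the pool and discard a smallest member $D_t$. Then $D_t$ depends only on $X_1,\dots,X_t$, and the discarded values are the $j$ smallest. The final pool has product at most 1, so

$$
\prod_{t>k}\frac{D_t}{X_t}\ge\prod_{t\le k}X_t. \tag{1}
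$$

Define a probability measure by $d\mathbb Q=(X_n/q)\,d\mathbb P$. If $Y$ depends only on $X_1,\dots,X_t$, then $\mathbb E_{\mathbb Q}Y=\mathbb E[X_tY]/q$. In particular, $\mathbb ED_t=q\,\mathbb E_{\mathbb Q}[D_t/X_t]$. Convexity of $x\ln x$ also gives $\mathbb E_{\mathbb Q}\ln X_t\ge\ln q$.

The arithmetic–geometric mean inequality, (1) and Jensen's inequality now yield

$$
\frac1j\sum_{t>k}\mathbb ED_t
=q\,\mathbb E_{\mathbb Q}\Big[\frac1j\sum_{t>k}\frac{D_t}{X_t}\Big]
\ge q\,\mathbb E_{\mathbb Q}\exp\Big(\frac1j\sum_{t\le k}\ln X_t\Big)
\ge q^{1+k/j}=q^{n/j}.\qquad∎
$$

Recall that $h_q(c)=(1-c)(1-q^{c/(1-c)})$. Let $I_t=[1-\gamma^t,1-\gamma^{t+1})$, an interval of length $w_t$.

**Lemma 3.** *For every random variable $\zeta\in[0,1]$ with mean $q$ and every $c\in(0,1)$,*

$$
\mathbb E[\zeta(\hat G-c)]\le\mathbb E(G-c)_++q\,h_q(c). \tag{2}
$$

*Proof.* Let $X_t=\mathbb E[\zeta\mid\mathcal F_t]$. Then $\mathbb E[\zeta\hat R_t]=\mathbb E[X_tR_t]$, so $\mathbb E[\zeta\hat G]=\mathbb E\sum_tw_tX_tR_t$.

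For large $n$, put $k=\lfloor cn\rfloor$ and define $t_1\le\dots\le t_n$ by $(i-1)/n\in I_{t_i}$. Let $y$ be the $k$-th largest of the values $X_{t_i}$, and let $\Sigma_k$ be the sum of the $k$ largest. For $r\in[0,1]$ we have $xr\le(x-y)_++yr$. Summing and using $0\le y\le1$ gives

$$
\sum_iX_{t_i}R_{t_i}\le\Sigma_k+y\Big(\sum_iR_{t_i}-k\Big)\le\Sigma_k+\Big(\sum_iR_{t_i}-k\Big)_+ .
$$

By Lemma 2, $\mathbb E\Sigma_k\le nq-(n-k)q^{n/(n-k)}$.

The fraction of indices $i$ with $t_i=t$ tends to $w_t$. Both sets of weights sum to 1, so the convergence holds in $\ell^1$. Taking expectations, dividing by $n$ and passing to the limit gives

$$
\mathbb E[\zeta\hat G]\le q-(1-c)q^{1/(1-c)}+\mathbb E(G-c)_+ .
$$

Subtract $cq$ from both sides. ∎

**Part (a).** Take $\zeta=\mathbf 1\{\hat G>c\}$ in (2). The function $q\mapsto qh_q(c)$ is largest when $q^{c/(1-c)}=1-c$, where it equals $c(1-c)^{1/c}$. Because the means agree,

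$$
\mathbb E(c-\hat G)_+-\mathbb E(c-G)_+=\mathbb E(\hat G-c)_+-\mathbb E(G-c)_+\le c(1-c)^{1/c}.
$$

Replacing the rewards by $1-R_t$ and $c$ by $1-c$ bounds the same difference by $(1-c)c^{1/(1-c)}$. This proves the first inequality.

The logarithmic derivative of $d(1-d)^{1/d}$ is

$$
-\frac{\ln(1-d)}{d^2}-\frac1{1-d}\ge\frac1d-\frac1{1-d}.
$$

The function therefore increases on $(0,1/2]$, and its value at $1/2$ is $1/8$.

**Part (b).** With $c=m$, inequality (2) bounds the upper tail integral of $\hat G$ by

$$
q\big(m+h_q(m)\big)=\int_0^q\big(1-s^{m/(1-m)}\big)\,ds .
$$

This is the upper tail integral of $\mathrm{Beta}(1,(1-m)/m)$, which has mean $m$. Reflecting the rewards gives the second bound.

**Part (c).** Fix an integer $K\ge2$ and $q\in(0,1)$. Put $c=1/K$ and $\theta=q^{1/(K-1)}$. Draw a hidden date $J\in\{1,\dots,K\}$ with $\mathbb P(J\ge j)=\theta^{j-1}$, and pay

$$
R_t=\frac1{w_t}\,\Big|I_t\cap\Big[\frac{J-1}K,\frac JK\Big)\Big| .
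$$

Then $G=c$ exactly. At time $t$ the sensor reports whether $J/K\le1-\gamma^t$, that is, whether payment is complete. Rewards and reports stop changing at the first time $t_0$ with $\gamma^{t_0}\le1/K$. The finite state $(\min\{t,t_0\},J)$ therefore realizes this process as a one-action POMDP.

Consider the event $\{J=K\}$, which has probability $q$. If $I_t\subseteq[(j-1)/K,j/K)$, the reports up to time $t$ say exactly that $J\ge j$. Hence $\hat R_t=1-\theta$ for $j<K$, and $\hat R_t=1$ for $j=K$. At most $K-1$ intervals $I_t$ straddle a boundary, and each has length at most $1-\gamma$. Thus

$$
\mathbb P\big(\hat G\ge c+h_q(c)-K(1-\gamma)\big)\ge q. \tag{3}
$$

As $\gamma\to1$, this gives $\mathbb E(\hat G-c)_+\ge qh_q(c)-o(1)$. Optimizing over $q$ proves that (a) is sharp at $c=1/K$.

Inequality (3) also shows that each upper tail integral in (b) is approached when $m=1/K$. Any law that dominates all these belief returns in convex order must therefore dominate the Beta law. Reflection covers $1-1/K$.

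Finally, take $K=2$ and $q=\gamma=1/2$. There are four states, $G=1/2$, and $\hat G$ is uniform on $\{1/4,3/4\}$. The invented shortfall at $c=1/2$ is $1/8$. ∎

### A.4 Proof of Corollary 1

The lower bound follows from (3) with $q=\alpha$ and reflected rewards.

For the upper bound, extend (2) to $c\in\{0,1\}$ by continuity, with $h_q=0$ there. Let $v$ be an $\alpha$-quantile of $G$, so that $\alpha\,\mathrm{CVaR}_\alpha(G)=\alpha v-\mathbb E(v-G)_+$. Choose $\zeta\in[0,1]$ with mean $\alpha$ and $\mathbb E[\zeta\hat G]=\alpha\,\mathrm{CVaR}_\alpha(\hat G)$. Then

$$
\alpha\big(\mathrm{CVaR}_\alpha(G)-\mathrm{CVaR}_\alpha(\hat G)\big)
=\mathbb E[\zeta(v-\hat G)]-\mathbb E(v-G)_+
\le\min\big\{\alpha h_\alpha(1-v),\ (1-\alpha)h_{1-\alpha}(v)\big\}. \tag{4}
$$

The first bound is (2) for reflected rewards, and it gives $\Phi(\alpha)\le\sup_ch_\alpha(c)$. The second is (2) for $1-\zeta$ and $c=v$, after subtracting $\mathbb E(\hat G-v)=\mathbb E(G-v)$.

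With $z=\ln(1/q)/(1-c)$, we have $h_q'(c)=-1+(1+z)e^{-z}/q$, which decreases in $c$. Its value at $c=1/2$ is $q(1+2\ln(1/q))-1$. This is concave in $q$, positive at $q=1/3$ and zero at $q=1$. Hence $h_q$ increases on $[0,1/2]$ whenever $q\ge1/3$.

For $\alpha\in[1/3,2/3]$, use the first bound in (4) if $v\ge1/2$ and the second otherwise. Either gives a CVaR difference of at most $(1-\alpha)/2=h_\alpha(1/2)$, which matches the lower bound with $K=2$.

For small $\alpha$, put $\ell=\ln(1/\alpha)$, so that

$$
1-h_\alpha(c)=c+(1-c)e^{-\ell c/(1-c)}.
$$

At $c=1/\lfloor\ell/\ln\ell\rfloor$ this is $(1+o(1))\ln\ell/\ell$. Conversely, fix $\varepsilon\in(0,1)$. If $c<(1-\varepsilon)\ln\ell/\ell$, the second term is at least $\ell^{-1+\varepsilon-o(1)}$. So for large $\ell$ the sum is at least $(1-\varepsilon)\ln\ell/\ell$ for every $c$. ∎

### A.5 Proof of Theorem 3

We use the following case of the martingale central limit theorem (Billingsley, 1995, Theorem 35.12). Consider a sequence of $L^2$-convergent sums of martingale differences. Suppose their increments are bounded by constants tending to zero, and their sums of conditional variances tend to 1 in probability. Then the sums converge in law to a standard Gaussian.

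**Lemma 4.** *Let $e_t$ be martingale differences, each confined to an interval of length 1 given the past. For deterministic square-summable $a_t$,*

$$
\Big\|\sum_ta_te_t\Big\|_2\le\tfrac12\|a\|_2,\qquad\Big\|\sum_ta_te_t\Big\|_p\le C_p\|a\|_2,
$$

*where $C_p$ depends only on $p$. As $\gamma\to1$, we also have $\|\sum_tw_te_t\|_p\le(\frac12+o(1))c_p\omega$, uniformly over all such sequences.*

*Proof.* The conditional variances $v_t$ are at most $1/4$, which gives the first bound. The Azuma–Hoeffding inequality gives the second.

For the third, take independent fair signs $\epsilon_t$ and put $e_t'=e_t+\epsilon_t\sqrt{1/4-v_t}$. Conditional Jensen gives $\|\sum w_te_t\|_p\le\|\sum w_te_t'\|_p$. The $e_t'$ are bounded martingale differences with conditional variance $1/4$, and $\max_tw_t/\omega=\sqrt{1-\gamma^2}$. Along any sequence with $\gamma\to1$, the sum $(2/\omega)\sum w_te_t'$ therefore converges in law to a standard Gaussian. Its moments converge too, by Azuma–Hoeffding. ∎

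**Upper bounds.** Put $g_t=g(A_t,O_{t+1})$. Then $\mathbb E[g_t\mid\mathcal H_t]=R_t$ and $\mathbb E[g_t\mid\mathcal F_t]=\hat R_t$. Lemma 4 applies to $(g_t-R_t)/\kappa$ in the filtration $(\mathcal H_{t+1})$, and to $(g_t-\hat R_t)/\kappa$ in $(\mathcal F_{t+1})$. Thus

$$
\max\{\|G^g-G\|_p,\ \|G^g-\hat G\|_p\}\le(\tfrac12+o(1))c_p\kappa\omega, \tag{5}
$$

with no $o(1)$ term when $p=2$. This holds for all history-dependent policies. Together with the triangle inequality, it gives every upper bound in the theorem.

**The hidden walk.** Since $(\kappa^2+L)(1-\gamma)\to0$, we can choose integers $M,N$ with

$$
L/M\to0,\qquad(\kappa+\sqrt M)/N\to0,\qquad N^2(1-\gamma)\to0 .
$$

Let $\mathcal U=\{1,\dots,N\}$ and $\mathcal O=\{-1,+1\}$. Define

$$
f(u)=\min\Big\{1,\frac{u-1}\kappa,\frac{N+1-u}\kappa\Big\}\quad(1\le u\le N+1),\qquad\beta(u)=f(u)-f(u+1).
$$

Then $f(1)=f(N+1)=0$, $|\beta|\le1/\kappa$ and $\sum_u\beta(u)=0$. From site $u$ the chain moves as follows.

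| Observation | Next site | Probability |
|---|---|---|
| $+1$ | $u-1$ | $f(u)/2$ |
| $+1$ | $u$ | $(1-f(u+1))/2$ |
| $-1$ | $u+1$ | $f(u+1)/2$ |
| $-1$ | $u$ | $(1-f(u))/2$ |

Summed over starting sites, the probability of arriving at $v$ with observation $+1$ is $f(v+1)/2+(1-f(v+1))/2=1/2$. With observation $-1$ it is $f(v)/2+(1-f(v))/2=1/2$. So the chain is balanced.

The table also gives

$$
\mathbb E[O_{t+1}\mid\mathcal H_t]=\beta(U_t),\qquad\mathbb E[U_{t+1}-U_t\mid\mathcal H_t]=-\beta(U_t)/2. \tag{6}
$$

Set $r(u)=(1+\kappa\beta(u))/2\in[0,1]$. By (6), the model is $\kappa$-estimable with $g(o)=(1+\kappa o)/2$. The belief about $U_t$ is always uniform, so $\hat G=1/2$.

Call $u$ *interior* if $f(u)=f(u+1)=1$. At most $2\lceil\kappa\rceil\le4\kappa$ sites are not interior, and they lie at the two ends. From an interior site, the chain takes a simple random walk step.

**Lower bound in (a).** By (6), the variables $\xi_t=U_{t+1}-U_t+\beta(U_t)/2$ are bounded martingale differences, and

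$$
\frac{G-1/2}{\kappa\omega}=\frac1\omega\sum_tw_t\xi_t-\frac1\omega\sum_tw_t(U_{t+1}-U_t).
$$

Summation by parts gives

$$
\Big|\sum_tw_t(U_{t+1}-U_t)\Big|=\Big|\sum_t(w_t-w_{t+1})(U_{t+1}-U_0)\Big|\le(1-\gamma)N=o(\omega).
$$

The conditional variance $v_t$ of $\xi_t$ is at most 1, and equals 1 at interior sites. Since each $U_t$ is uniform,

$$
\mathbb E\Big|1-\omega^{-2}\sum_tw_t^2v_t\Big|\le4\kappa/N\to0 .
$$

Hence $(G-\frac12)/(\kappa\omega)$ converges in law to a standard Gaussian. By Fatou's lemma,

$$
W_p(\hat G,G)=\|G-\tfrac12\|_p\ge(1-o(1))c_p\kappa\omega. \tag{7}
$$

**Lower bounds in (b) and (c).** Apply Lemma 1 to the hidden walk. Refreshing a step does not change its observation, so both models are $\kappa$-estimable with the same $g$. Both have belief return $1/2$. Let $G_1,G_2$ be their true returns. By (7) and $L/M\to0$,

$$
\|G_1-\tfrac12\|_p\ge(1-o(1))c_p\kappa\omega .
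$$

We now show that $\|G_2-\frac12\|_p=o(\kappa\omega)$. Condition on the clock of $\mathcal P_2$. The refreshes cut time into blocks $\Lambda$ of length at most $M$. In each block, the walk starts from an independent uniform site. Thus $G_2-\frac12=\sum_\Lambda Y_\Lambda$, where the variables

$$
Y_\Lambda=\frac\kappa2\sum_{t\in\Lambda}w_t\beta(U_t)
$$

are independent and centered.

Write $\beta(U_t)=O_{t+1}-(O_{t+1}-\beta(U_t))$. The first terms are independent fair signs, and the second are martingale differences by (6). Two applications of Lemma 4 give

$$
\|Y_\Lambda\|_4^2\le C\kappa^2\sum_{t\in\Lambda}w_t^2
$$

for an absolute constant $C$.

Next, $Y_\Lambda=0$ unless the walk visits a non-interior site during the block. Until that visit, its displacement can be coupled to a simple random walk $(V_i)$ independent of the starting site. Doob's inequality gives $\mathbb E\max_{i\le M}|V_i|\le2\sqrt M$. Counting the starting sites within distance $\max_{i\le M}|V_i|$ of a non-interior site, we obtain

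$$
\mathbb P(Y_\Lambda\ne0)\le\delta:=4(\kappa+\sqrt M)/N\to0 .
$$

By Cauchy–Schwarz, $\mathbb EY_\Lambda^2\le\sqrt\delta\,\|Y_\Lambda\|_4^2$. Summing over blocks and averaging over the clock gives

$$
\|G_2-\tfrac12\|_2^2\le C\sqrt\delta\,\kappa^2\omega^2 .
$$

This settles $p\le2$. For $p>2$, (5) gives $\|G_2-\frac12\|_{2p}=O(\kappa\omega)$, and interpolation between $L^2$ and $L^{2p}$ gives the claim.

It follows that $W_p(G_1,G_2)\ge(1-o(1))c_p\kappa\omega$. The two models have the same data, which proves (c). The surrogate operator is a depth-1 method, so (c) also gives the lower bound in (b). ∎

### A.6 Proof of Corollary 2

By (5), every policy satisfies $|\mathbb Eu(G)-\mathbb Eu(G^g)|\le(\frac12+o(1))c_1\kappa\omega$, where $c_1=\sqrt{2/\pi}$. Applying this to the chosen policy and to any competitor gives the upper bound.

For the lower bound, take $u(x)=-|x-\frac12|$ and an initial state with reward $1/2$. Its two actions lead to the uniform laws on two disjoint copies of the state space used for Theorem 3(c). Later actions have no effect. One copy runs $\mathcal P_1$ and the other runs $\mathcal P_2$. The first observation is a fair sign, so the same $g$ remains valid.

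Exchanging the dynamics of the two copies leaves the data unchanged. In one of the two arrangements, the planner therefore enters $\mathcal P_1$. Its loss there is

$$
\gamma\big(\mathbb E|G_1-\tfrac12|-\mathbb E|G_2-\tfrac12|\big)\ge(1-o(1))c_1\kappa\omega.\qquad∎
$$

### A.7 Proof of Proposition 2

**Upper bound.** Let $\varphi\in[0,1]^{\mathcal S}$. For every zero-sum $v$,

$$
|\varphi\cdot v|\le\tfrac12\|v\|_1\le\frac1{2\sigma}\|\Omega_a^\top v\|_1 .
$$

By the Hahn–Banach theorem, there is $g\in\mathbb R^{\mathcal O}$ with $\|g\|_\infty\le1/(2\sigma)$ and $(\Omega_ag-\varphi)\cdot v=0$ for all such $v$. So $\Omega_ag-\varphi$ is constant. After a shift, $\Omega_ag=\varphi$ and $g$ has range at most $1/\sigma$.

Fix $t\ge1$ and condition on $\mathcal F_{t-1}$. The next action is then a function $a(O_t)$. Choose $g_t$ as above for the action $A_{t-1}$ and the vector

$$
\varphi(s)=\sum_o\Omega_{A_{t-1}}(s,o)\,\mathcal R(s,a(o)).
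$$

Put $Y_t=g_t(O_t)$ and $Y_0=\hat R_0$. Then $R_t-Y_t$ are martingale differences for $(\mathcal H_t)$, and $\hat R_t-Y_t$ are martingale differences for $(\mathcal F_t)$. Each has conditional range at most $1+1/\sigma$. Lemma 4 and the triangle inequality give $\|G-\hat G\|_2\le(1+1/\sigma)\omega$.

**Lower bound.** Let $S_t\in\{-1,1\}$ be a stationary symmetric Markov chain with $\mathbb E[S_{t+1}\mid S_t]=\lambda S_t$, where $0\le\lambda<1$. Pay $(1+S_t)/2$, and let the sensor report $S_t$ correctly with probability $(1+\sigma)/2$. This model is $\sigma$-observable, and

$$
\operatorname{Var}G=\frac14\sum_{s,t}w_sw_t\lambda^{|t-s|}=\frac{\omega^2}4\cdot\frac{1+\gamma\lambda}{1-\gamma\lambda}. \tag{8}
$$

Put $x_t=\mathbb E[S_t\mid\mathcal F_t]$ and $y=\lambda x_t$. Bayes' rule gives $x_{t+1}=(y+\sigma O_{t+1})/(1+\sigma yO_{t+1})$. Given $\mathcal F_t$, this has mean $y$ and variance

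$$
\frac{\sigma^2(1-y^2)^2}{1-\sigma^2y^2}\le\sigma^2 .
$$

Since $x_0=0$, induction gives $\mathbb Ex_t^2\le\sigma^2/(1-\lambda^2)$. For $s\le t$ we have $\mathbb E[x_sx_t]=\lambda^{t-s}\mathbb Ex_s^2$. Comparing with (8) term by term,

$$
\operatorname{Var}\hat G\le\frac{\sigma^2}{1-\lambda^2}\operatorname{Var}G. \tag{9}
$$

Choose $1-\lambda^2=4\sigma^2$, so that $1-\gamma\lambda\le1-\gamma+4\sigma^2$. The $W_2$ distance is at least the difference of the standard deviations. Therefore

$$
W_2(\hat G,G)\ge\tfrac12\sqrt{\operatorname{Var}G}\ge\frac{\omega}{4\sqrt{1-\gamma+4\sigma^2}}\ge\frac1{13}\min\Big\{1,\frac{\sqrt{1-\gamma}}\sigma\Big\}.\qquad∎
$$

The figures in Section 5 follow from (8) and (9) with $\lambda=0.8$, $\sigma=0.2$ and $\gamma=0.99$.
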